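# The Price of Bandit Feedback in List Classification with Diminishing Returns: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic list classification with semi-bandit feedback. Each example has at most $s$ correct labels out of $K$, and the learner sees which of its $m$ predicted labels are correct. When the reward is the number of correct predictions, it is known that polynomially many samples suffice to match the best policy in a finite class $\Pi$. We show that additive reward is the only concave function of this number for which this holds, and we determine exactly what is lost for every other one. For a nondecreasing concave score $g$, an $\alpha$-fraction of the optimal reward is learnable from $\mathrm{poly}(s,K/m,\log K,1/\varepsilon,\log|\Pi|)$ samples if and only if $\alpha\le\alpha_g=\inf_{j\ge1}\mathbb E[g(\mathrm{Poi}(j))]/g(j)$. For the hit rate, which asks only that the list contain a correct label, the threshold is $1-1/e$. This ratio is known as the NP-hardness threshold for coverage problems. Here it is purely statistical: a learner with unlimited computation needs $\exp(s^{\Omega(1)})\log|\Pi|$ samples to exceed it. For the hit rate we also show that lists $L$ times longer move the threshold to exactly $1-e^{-L}$, and that proper learners attain no constant ratio.

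## 1 Introduction

In bandit list classification, a learner receives a context, predicts a list of $m$ out of $K$ labels, and is told which labels on the list are correct. Its goal is to compete with the best policy in a class $\Pi$, with no assumption relating contexts to labels. In a recommendation system the list is a page of products, and the correct labels are the products the customer likes. Typically there are at most $s\ll K$ of these.

Erez and Koren (2025) studied this problem with *additive* reward, where each correct label on the list earns one unit. They showed that the leading term of the sample complexity depends on $s$ rather than $K$. Erez et al. (2026) improved their bound to
$$\widetilde O\left(\Big(\frac{s\min(s,m)}{\varepsilon^2}+\frac{K\min(s,m)}{m\varepsilon}\Big)\log\frac{|\Pi|}{\delta}\right).\tag{1}$$
Up to logarithms, (1) is polynomial in $s$ and $K/m$, however large $K$ and $m$ are. So for additive rewards, bandit feedback is cheap.

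A list, however, is usually predicted in order to hedge. The standard list classification loss asks whether the list contains a correct label. A customer who likes five of the displayed products may still buy only one. Such rewards have the form $g(\text{number of hits})$ for a concave $g$. With full information this changes little: empirical risk minimization matches the best hit rate in $\Pi$ with $O(\log|\Pi|/\varepsilon^2)$ samples. This leads to the question: *how much of the optimal reward can be learned from semi-bandit feedback when returns diminish?*

To see the difficulty, compare two lists that each get one hit on average. The first always gets exactly one, and the second gets a Poisson number. Their hit rates are $1$ and $1-1/e$, and only correlations between labels separate them. Semi-bandit feedback does reveal correlations. It shows any fixed number of labels together with probability polynomial in $m/K$, and the learner can choose its lists adaptively. One might therefore expect a constant advantage to be detectable at polynomial cost. We show that it need not be.

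### 1.1 Summary of Contributions

Call a sample complexity *polynomial* if, like (1), it is bounded by a polynomial in $s$, $K/m$, $\log K$, $1/\varepsilon$ and $\log(|\Pi|/\delta)$.

- **A sharp threshold.** For every nondecreasing concave score $g$, the best approximation ratio attainable with polynomial sample complexity is exactly the Poisson concavity ratio $\alpha_g$ (Theorem 1). It equals $1$ only for additive rewards.
- **Above the threshold,** $\exp(s^{\Omega(1)})\log|\Pi|$ samples are necessary (Theorem 3). This holds for adaptive, improper and computationally unbounded learners, even if their training lists are $s^{\Omega(1)}$ times longer than those of $\Pi$.
- **At the threshold,** $O\big((sK/(m\varepsilon)+\mathrm{poly}(s/\varepsilon))\log(|\Pi|/\delta)\big)$ samples suffice (Theorem 2). A variant with polynomial sample complexity accesses $\Pi$ only through an ERM oracle for additive rewards.
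- **Proper learners and longer lists.** For bounded scores, no proper learner with polynomial sample complexity attains a constant ratio. For the hit rate, lists of size $Lm$ have threshold exactly $1-e^{-L}$ (Corollary 4).

The algorithm combines known ideas, credited below. The main contribution is the lower bound. We plant a good list in a mixture of Poisson processes. We then cancel the evidence of the planting by inserting its negative into rare bursts of correct labels, whose Poisson noise is large enough to absorb it. A hypercontractive inequality shows that no list can tell these bursts from ordinary rounds, except for a tiny fraction of the possible plantings.

The hard instances have many labels. They exclude every polynomial in $\log K$, but they do not exclude bounds polynomial in $K$ or $m$ (see Section 4).

### 1.2 Additional Related Work

**Coverage problems.** Feige (1998) proved that approximating maximum coverage beyond $1-1/e$ is NP-hard. Barman, Fawzi and Fermé (2021) introduced $\alpha_g$, attained it in polynomial time, and proved matching NP-hardness when $g(j)=o(j)$. These results concern computation on a fully known instance. Value-query lower bounds at $1-1/e$ (Nemhauser and Wolsey, 1978) use general submodular functions and reveal only function values. Balkanski, Rubinstein and Singer (2017) prove lower bounds for coverage from passively sampled values.

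**Bandits with non-additive rewards.** Radlinski, Kleinberg and Joachims (2008) and Streeter and Golovin (2008) attain the ratio $1-1/e$ online. The closest lower bound is that of Simchowitz, Jamieson and Recht (2016), who study the hit rate with correlated labels, including under semi-bandit feedback. They force the learner to examine about $\binom Km$ lists, but the advantage of their best list is exponentially small in $m$. Chen, Han and Wang (2021) determine the adversarial full-bandit regret for nonlinear scores with $m$ fixed. Neither result determines an approximation threshold.

**Committee selection.** Without contexts, our model amounts to choosing a committee after asking each sampled voter about a few candidates (Halpern et al., 2023). Lindeboom et al. (2026) approach $1-1/e$ for coverage in that model, where the optimality of the ratio rests on NP-hardness.

## 2 Problem Setup

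A *list* is a subset of $[K]$, of size $m$ unless stated otherwise. The class $\Pi$ is a finite set of maps from contexts to lists. In round $t$, a pair $(x_t,Y_t)$ is drawn independently from an unknown distribution $\mathcal D$. We assume that $\mathcal D$ is *$s$-sparse*, meaning $Y_t\subseteq[K]$ and $|Y_t|\le s$. The learner sees $x_t$, plays a list $a_t$ and observes $a_t\cap Y_t$.

**Scores.** A *score* is a nondecreasing concave function $g:\{0,1,2,\dots\}\to\mathbb R$ with $g(0)=0$ and $g(1)=1$. Its *Poisson concavity ratio* is
$$\alpha_g=\inf_{j\ge1}\frac{\mathbb E\,g(\mathrm{Poi}(j))}{g(j)}.$$
The hit rate $g(j)=\min(j,1)$ has $\alpha_g=1-1/e$. Every score satisfies $g(j)\le j$, so taking $j=1$ shows that $\alpha_g<1$ unless $g(j)=j$ for all $j$.

**PAC setting.** For a possibly randomized policy $\pi$, let $r(\pi)=\mathbb E\,g(|\pi(x)\cap Y|)$, and let $r^\star=\max_{\pi\in\Pi}r(\pi)$. A learner *attains ratio $\alpha$* if, given $\varepsilon,\delta\in(0,1)$, its output satisfies $r(\pi_{\rm out})\ge\alpha r^\star-\varepsilon$ with probability at least $1-\delta$, for every $\Pi$ and every $s$-sparse $\mathcal D$. It is *proper* if $\pi_{\rm out}$ is a policy in $\Pi$ or a mixture of such policies.

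**ERM oracle.** As in Erez and Koren (2025), the oracle receives pairs $(x_i,\hat r_i)$ with $\hat r_i\in\mathbb R_+^K$. It returns a maximizer over $\Pi$ of $\sum_i\sum_{y\in\pi(x_i)}\hat r_i(y)$.

## 3 Main Result: A Threshold in the Agnostic PAC Setting

**Theorem 1.** *Let $g$ be a score. A ratio $\alpha$ is attainable with polynomial sample complexity if and only if $\alpha\le\alpha_g$.*

We begin with the positive half. For $p\in\Delta_\Pi$, write $Q_p(y|x)=\Pr_{\pi\sim p}[y\in\pi(x)]$. Given exploration marginals $Q_0$, write $Q_p^\gamma=(1-\gamma)Q_p+\gamma Q_0$.

> **Algorithm 1.** Parameters: $\beta=\frac{\varepsilon}{176s}$, $\gamma=\frac\varepsilon{4s}$, $N_1=\lceil\frac{K}{m\beta}\log\frac{6|\Pi|}\delta\rceil$, $T=\lceil 8s^2/\varepsilon\rceil$, and $N_2$.
>
> **Phase 1.** For $t=1,\dots,N_1$:
> 1. Draw $\pi_t$ from $p_t(\pi)\propto\prod_{i<t}(1+u_i(\pi))$.
> 2. Let $H_t(x)$ be the set of labels lying in at least $\beta N_1$ of the lists $\pi_1(x),\dots,\pi_{t-1}(x)$.
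> 3. Play a uniformly random list $a_t$, and set $u_t(\pi)=\frac1s|(a_t\cap Y_t\cap\pi(x_t))\setminus H_t(x_t)|$.
>
> Let $H=H_{N_1+1}$. Let $Q_0$ be the marginals of the uniform distribution on $\pi_1,\dots,\pi_{N_1}$.
>
> **Phase 2.** Start from a point mass $p\in\Delta_\Pi$. For $t=1,\dots,T$:
> 1. In each of $N_2$ rounds, draw $y_1,\dots,y_m$ independently from $Q^\gamma_p(\cdot|x)/m$ and play a list containing them. Let $Z=Y\cap H(x)$ and $C=\#\{i:y_i\in Z\}$. Record $\hat r=0$ if $C=0$, and otherwise
> $$\hat r(y)=\big(g(C)-g(C-1)\big)\,\frac{\#\{i:y_i=y\}\,\mathbf 1\{y\in Z\}}{Q^\gamma_p(y|x)}.$$
> 2. Let $\hat\pi$ be the oracle's answer on these $N_2$ records. Set $p\leftarrow\frac{t-1}{t+1}p+\frac2{t+1}\delta_{\hat\pi}$.
>
> **Return** the policy that rounds $Q^\gamma_p(\cdot|x)$ to a random list by Lemma 6.

**Theorem 2.** *For a suitable $N_2$, Algorithm 1 attains ratio $\alpha_g$ with sample complexity*
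$$O\left(\Big(\frac{sK}{m\varepsilon}+\mathrm{poly}\Big(\frac s\varepsilon\Big)\Big)\log\frac{|\Pi|}\delta\right).$$
*Suppose instead that Phase 1 is skipped, with $Q_0\equiv m/K$ and $H\equiv[K]$. Then the algorithm attains ratio $\alpha_g$ with $\mathrm{poly}(sK/(m\varepsilon))\log(|\Pi|/\delta)$ samples and $O(s^2/\varepsilon)$ oracle calls.*

### 3.1 Analysis

We outline the three steps. Full proofs are in Appendix A.1.

**Initial exploration.** Phase 1 finds a set $H(x)$ of labels, each of which $Q_0$ plays with probability at least $\beta$. No policy earns more than $\varepsilon/4$ outside $H(x)$. This is a thresholded form of the multiplicative-weights covering method of Cohen et al. (2025) and Erez et al. (2026).

**A concave surrogate.** Put
$$\varphi(\lambda)=\mathbb E\,g(\mathrm{Bin}(m,\lambda/m)),\qquad \lambda_p=\sum_{y\in Z}Q^\gamma_p(y|x),\qquad\Phi(p)=\mathbb E\,\varphi(\lambda_p).$$
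The function $\Phi$ is concave, and its value at the best policy is nearly $\alpha_g r^\star$ or more. Phase 2 runs the Frank–Wolfe method on $\Phi$, using $\hat r$ to estimate the gradient. Surrogates of this kind appear in Dughmi, Roughgarden and Yan (2011) and Barman et al. (2021).

**Rounding.** The output draws $m$ distinct labels with marginals $Q_p^\gamma$, in such a way that its expected reward is at least $\Phi(p)$. It combines labels from different policies, so it is improper. Part (b) of the next theorem shows that this is necessary.

### 3.2 Lower Bound

**Theorem 3.** *Fix a score $g$, constants $\varepsilon,\kappa>0$ and $L\ge1$, and an integer $j\ge1$. There is $c>0$ such that the following holds for all large $s$, all $R\in[s,\exp(s^c)]$ and all integers $M\ge1$. In each of the two cases below there are $K,m,\Pi$ with*
$$K/m\le s,\qquad\log K\le R^\kappa,\qquad\log|\Pi|=\Theta(M\log R).$$
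*Consider any learner that plays at most $R\log|\Pi|$ lists, each of size at most $s^cm$.*

*(a) Suppose its output predicts lists of size at most $Lm$. Then for some $s$-sparse distribution, $r^\star\ge g(j)-\varepsilon$, while with probability at least $9/10$,*
$$r(\pi_{\rm out})\le\mathbb E\,g(\mathrm{Poi}(Lj))+\varepsilon.$$

*(b) Suppose $g$ is bounded and the learner is proper. Then for some $s$-sparse distribution, $r^\star\ge1-\varepsilon$, while $r(\pi_{\rm out})\le\varepsilon$ with probability at least $9/10$.*

Taking $R=\exp(s^c)$ gives the stretched-exponential bound. Taking $R$ to be a large power of $s$ shows that any given polynomial already fails with $K\le\exp(s^{0.01})$.

*Proof of Theorem 1.* Theorem 2 covers $\alpha\le\alpha_g$. If $\alpha>\alpha_g$, choose $j$ and then $\varepsilon$ so that
$$\mathbb E\,g(\mathrm{Poi}(j))+\varepsilon<\alpha(g(j)-\varepsilon)-\varepsilon.$$
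Suppose a polynomial of degree $A$ bounded the sample complexity. Apply Theorem 3(a) with $L=M=1$, $\kappa=1/(2A)$ and $R=s^{2A}$, and take $\delta=1/2$. Every argument of the polynomial is $O(s)$. The learner therefore uses $O(s^A)=o(R)$ samples, and so it fails with probability at least $9/10$. ∎

The same argument with part (b) shows that, for bounded $g$, proper learners with polynomial sample complexity attain no positive ratio.

**Corollary 4.** *Fix an integer $L\ge1$, and let the learner play and output lists of size $Lm\le K$. For the hit rate, a ratio $\alpha$ is attainable with polynomial sample complexity if and only if $\alpha\le1-e^{-L}$.*

*Proof of Theorem 3 (sketch).* Labels are long strings. Each candidate list $A_I$ consists of the labels that pass a test on $k$ chosen coordinates. Each coordinate has a hidden multiplier, which is usually $1$ but occasionally *bursts* to a large value. Given the multipliers, the correct labels form a Poisson process. By Jensen's inequality, no list does much better than a Poisson number of hits.

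To plant $A_I$, we make its number of hits almost always equal to $j$ when none of its $k$ coordinates bursts. This change alone would be detectable from triples of labels. So we repeat the change during bursts, with signed weights that annihilate all low-degree polynomials in each multiplier. These weights are much larger than the probability of a burst. The change preserves the mean and variance, however, so the Poisson noise of a burst shrinks it by an even larger factor. Up to a negligible error, the result is still a probability distribution.

Now suppose that a played list is not biased toward some one of the $k$ coordinates. Then the law of its feedback is nearly a low-degree polynomial in that coordinate's multiplier, and the evidence cancels. The learner must therefore guess all $k$ coordinates at once. Appendices A.2–A.4 give the full proof. ∎

## 4 Conclusion and Open Problems

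For every concave score, the Poisson concavity ratio is the exact limit of learning from semi-bandit feedback with polynomial sample complexity. Three questions remain.

**Polynomially many labels.** In Theorem 3, both $K$ and $m$ are much larger than $R$. We do not know whether $\mathrm{poly}(K)\log|\Pi|$ samples suffice to beat $1-1/e$ by a constant.

**The exponent above the threshold.** One can write $g(|a\cap Y|)=\sum_{S\subseteq a\cap Y}\Delta^{|S|}g(0)$, where $\Delta$ is the forward difference. A uniformly random list contains $S$ with probability at least $(m/eK)^{|S|}$. Importance weighting therefore attains ratio $1$ with $(2K/m)^{O(s)}\varepsilon^{-2}\log(|\Pi|/\delta)$ samples. So for $K/m\le s$, the worst-case cost above the threshold is $\exp(s^{\Theta(1)})\log|\Pi|$. We have not optimized the exponent.

**Proper learning of unbounded scores.** Maximizing the additive reward is proper and attains the ratio $\lim_j g(j)/j$. Theorem 3(b) shows that this is optimal for bounded scores. Is it optimal for all scores?

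## Appendix A. Proofs for Section 3

### A.1 The Upper Bound

**Lemma 5.** *With probability at least $1-\delta/2$ over Phase 1, every $\pi\in\Pi$ satisfies $\mathbb E|(\pi(x)\cap Y)\setminus H(x)|\le\varepsilon/4$.*

*Proof.* Let $U_t(\pi)=\mathbb E_{(x,Y)}|(\pi(x)\cap Y)\setminus H_t(x)|$, which is nonincreasing in $t$. Put $\eta=m/(sK)$ and $\ell=\log(6|\Pi|/\delta)$. Given the past, $u_t(\pi)\in[0,1]$ has mean $\eta U_t(\pi)$.

A label lies in $\pi_t(x)\setminus H_t(x)$ for at most $\lceil\beta N_1\rceil$ values of $t$. Hence $\sum_tU_t(\pi_t)\le2s\beta N_1$.

The total weight grows by the factor $1+\langle p_t,u_t\rangle$ in round $t$. Comparing it with the weight of $\pi$ gives
$$\sum_tu_t(\pi)\le\tfrac32\Big(\sum_t\langle p_t,u_t\rangle+\ell\Big).$$
Now apply the multiplicative Chernoff bounds for adapted $[0,1]$-valued sequences. With probability at least $1-(|\Pi|+2)e^{-\ell}\ge 1-\delta/2$, for all $\pi$,
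$$\begin{aligned}
\eta\sum_tU_t(\pi)&\le2\sum_tu_t(\pi)+2\ell,\\
\sum_t\langle p_t,u_t\rangle&\le2\eta\sum_t\langle p_t,U_t\rangle+\ell,\\
\eta\sum_t\langle p_t,U_t\rangle&\le2\eta\sum_tU_t(\pi_t)+2\ell.
\end{aligned}$$
Chaining these inequalities gives $\eta N_1U_{N_1+1}(\pi)\le24\eta s\beta N_1+20\ell$. Since $\ell\le\eta s\beta N_1$, we get $U_{N_1+1}(\pi)\le44s\beta=\varepsilon/4$. ∎

**Lemma 6.** *For $Q\in[0,1]^K$ with $\sum_yQ(y)=m$, there is a random list $a$ such that $\mathbb E\,g(|a\cap Z|)\ge\varphi(\sum_{y\in Z}Q(y))$ for every $Z\subseteq[K]$.*

*Proof.* By the Schur–Horn theorem, some orthogonal projection $P$ of rank $m$ has diagonal $Q$. Let $a$ be the determinantal process with kernel $P$. It has exactly $m$ points, and $|a\cap Z|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of the principal submatrix $P_Z$ (Hough et al., 2006). At most $m$ of these eigenvalues are nonzero, and they sum to $\sum_{y\in Z}Q(y)$. Among sums of $m$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of every concave function (Hoeffding, 1956). ∎

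*Proof of Theorem 2.* Condition on the event of Lemma 5. If Phase 1 is skipped, this event holds trivially and we set $\beta=m/K$. In both cases $Q_p^\gamma\ge\gamma\beta$ on $H(x)$.

*The surrogate.* Differentiating the binomial distribution gives
$$\varphi'(\lambda)=\mathbb E\,\Delta g(\mathrm{Bin}(m-1,\lambda/m))\in[0,1],$$
and likewise $\varphi''\in[-1,0]$. A binomial variable is dominated in convex order by the Poisson variable with the same mean. So for integers $0\le N\le m$,
$$\varphi((1-\gamma)N)\ge(1-\gamma)\varphi(N)\ge(1-\gamma)\alpha_g\,g(N).$$
Let $\pi^\star$ be optimal and take $N=|\pi^\star(x)\cap Z|\le s$. Since $g$ is $1$-Lipschitz, Lemma 5 gives
$$\Phi(\delta_{\pi^\star})\ge\alpha_gr^\star-\gamma s-\varepsilon/4=\alpha_gr^\star-\varepsilon/2.$$

*The estimator.* Write $\hat r(y)$ as a sum over the $m$ draws, and in the $i$th term condition on $y_i=y$. This shows that $\sum_{y\in\pi(x)}\hat r(y)$ has mean
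$$G_p(\pi)=\mathbb E\big[\varphi'(\lambda_p)\,|\pi(x)\cap Z|\big].$$
The estimator lies in $[0,C/(\gamma\beta)]$. Conditionally on $(x,Y)$, the count $C$ is binomial with mean at most $s$, so $\mathbb Ee^{C/s}\le e^2$. Take
$$N_2=O\big((s/(\gamma\beta\varepsilon))^2\log(4T|\Pi|/\delta)\big).$$
By Bernstein's inequality for subexponential variables, with probability at least $1-\delta/2$ all empirical means in all iterations are accurate to $\varepsilon/8$. Each iteration then has $G_p(\hat\pi)\ge G_p(\pi^\star)-\varepsilon/4$.

*Convergence.* The derivative of $\Phi$ at $p$ in the direction $\delta_\pi-p$ is $(1-\gamma)(G_p(\pi)-\langle p,G_p\rangle)$. The second derivative along that segment lies in $[-s^2,0]$. Let $h_t=\Phi(\delta_{\pi^\star})-\Phi(p)$ before iteration $t$, and let $\eta_t=2/(t+1)$. Then
$$h_{t+1}\le(1-\eta_t)h_t+\eta_t\varepsilon/4+\eta_t^2s^2/2.$$
Induction gives $h_{T+1}\le\varepsilon/4+2s^2/(T+1)\le\varepsilon/2$. By Lemma 6, $r(\pi_{\rm out})\ge\Phi(p)\ge\alpha_gr^\star-\varepsilon$. The algorithm uses $N_1+TN_2$ samples, or $TN_2$ without Phase 1. ∎

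*Proof of Corollary 4.* Necessity follows from Theorem 3(a) with $j=1$, as in the proof of Theorem 1.

For sufficiency, use $Lm$ draws in Phase 2, and let the output also consist of $Lm$ independent draws, padded to a list. Its hit rate is at least $\Phi(p)$, where now $\varphi(\lambda)=1-(1-\lambda/m)^{Lm}$. We have $\varphi(N)\ge1-e^{-L}$ for $N\ge1$, and $\varphi''\in[-L^2,0]$. The same $\hat r$ is unbiased for $G_p$, and $C$ has conditional mean at most $Ls$. The preceding proof applies after multiplying $T$ and $N_2$ by constants depending on $L$. ∎

### A.2 Two Analytic Lemmas

The lower bound draws on two standard techniques: moment matching for Poisson mixtures (see Wu and Yang, 2019), and hypercontractivity on product spaces as used in dictatorship tests (see O'Donnell, 2014). We prove the forms that we need.

Let $\lambda_0>0$ and $d\ge1$. Let $\rho$ be a finitely supported distribution on $\{0,1,\dots\}$ whose first $d-1$ moments equal those of $\mathrm{Poi}(\lambda_0)$. Define a signed measure $F$ by
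$$\sum_{v\ge0}F(v)z^v=e^{-\lambda_0(z-1)}\sum_{v\ge0}\rho(v)z^v-1.\tag{2}$$
Write $P_\lambda$ for the Poisson mass function. Then $F$ has total mass $0$, and $P_{\lambda_0}+F*P_{\lambda_0}=\rho$. The function in (2) is entire, so
$$\sum_{v\ge V}|F(v)|=O(e^{-V}).\tag{3}$$

**Lemma 7 (Poisson noise absorbs $F$).** *As $\lambda\to\infty$,*
$$|(F*P_\lambda)(N)|\le O(\lambda^{-0.4d})\,P_\lambda(N)\quad\text{whenever }|N-\lambda|\le\lambda^{0.6}.$$
*Outside this window, $|F*P_\lambda|$ has total mass $\exp(-\Omega(\lambda^{0.2}))$.*

*Proof.* Expand (2) as $\sum_if_i(z-1)^i$. The moment condition gives $f_i=0$ for $i<d$. Multiplying the two power series shows that $|f_i|\le C_0^i/i!$, where $C_0=\lambda_0+\max\operatorname{supp}\rho$. Comparing generating functions gives
$$(F*P_\lambda)(N)=\sum_{i\ge d}f_i\,\partial_\lambda^iP_\lambda(N).$$
Let $N$ be in the window, and let $\zeta\in\mathbb C$ have $|\zeta|=\lambda^{0.4}$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$,
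$$\frac{|P_{\lambda+\zeta}(N)|}{P_\lambda(N)}=\big|e^{-\zeta}(1+\zeta/\lambda)^N\big|\le\exp\Big(\frac{|\zeta||N-\lambda|}\lambda+\frac{N|\zeta|^2}{2\lambda^2}\Big)\le e^2.$$
Cauchy's estimate yields $|\partial^i_\lambda P_\lambda(N)|\le e^2\,i!\,\lambda^{-0.4i}P_\lambda(N)$. Summing over $i\ge d$ proves the first claim.

The mass outside the window is at most $\sum_v|F(v)|\Pr[|\mathrm{Poi}(\lambda)+v-\lambda|>\lambda^{0.6}]$. Use (3) for $v\ge\lambda^{0.6}/2$, and the Poisson tail bound for smaller $v$. ∎

**Lemma 8 (hypercontractivity).** *Let $D,\Lambda\ge2$ and $\xi\in(0,1]$. Let $\theta_1,\dots,\theta_n\in[0,\Lambda\bar q]$ be independent with mean $\bar q$, where*
$$16D\Lambda^2(8\Lambda^2)^{1/\xi}\,\bar q\le\xi.\tag{4}$$
*Given $\theta$, let $z_i\sim\mathrm{Ber}(\theta_i)$ independently. Then every $f:\{0,1\}^n\to\mathbb R_+$ satisfies $\|\mathbb E[f(z)\mid\theta]\|_D\le\|f(z)\|_{1+\xi}$.*

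*Proof.* Since $1+\xi\le D$, Minkowski's integral inequality reduces the claim to $n=1$ by the usual induction. Normalize so that $f(z)=1+a(z-\bar q)$, where $-2\le a\le1/\bar q$. Let $h=1+a(\theta-\bar q)\ge0$. As $\|h\|_D\ge1$, it suffices to show that $\|h\|_D^2-1\le\mathbb Ef^{1+\xi}-1$.

Put $\chi(v)=(1+v)^{1+\xi}-1-(1+\xi)v\ge0$ and $v=a(1-\bar q)$. Then $|v|\ge|a|/2$ and
$$\mathbb Ef^{1+\xi}-1=\mathbb E\chi(f-1)\ge\bar q\chi(v).$$
Let $a_0=2(8\Lambda^2)^{1/\xi}$, and consider two cases.

If $a\ge a_0$, then $\chi(v)\ge v(v^\xi-2)\ge3\Lambda^2a$. On the other hand, $\|h\|_D^2-1\le(1+\Lambda\bar qa)^2-1\le3\Lambda^2\bar qa$.

If $|a|\le a_0$, then $\chi''\ge\xi/(2a_0)$ on $(-1,a_0]$, so $\chi(v)\ge\xi a^2/(16a_0)$. Hoeffding's lemma gives
$$\mathbb Eh^D\le\mathbb Ee^{Da(\theta-\bar q)}\le\exp\big((Da\Lambda\bar q)^2/8\big).$$
By (4), $D(a\Lambda\bar q)^2\le1$, and therefore $\|h\|_D^2-1\le D(a\Lambda\bar q)^2/2$. By (4) again, this is at most $\bar q\xi a^2/(16a_0)$. ∎

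### A.3 The Hard Distributions

Fix an integer $k\ge1$, and fix $\lambda_0,\rho,d$ as above with $d\in\{1,3\}$. All asymptotics are as an integer $D$ tends to infinity. They are uniform in a further integer parameter $n\ge1$. Set
$$t=D^{40},\qquad w=t^{0.1-0.4d},\qquad\Lambda=2tD^2,\qquad q=\Lambda^{-20k},\qquad\sigma=\lambda_0q^{-k}.$$
Thus $w=D^{-12}$ if $d=1$, and $w=D^{-44}$ if $d=3$.

**Multipliers.** Let $\omega^{(\ell)}=1+t\ell^2\le\Lambda$ for $0\le\ell\le D$. A *multiplier* equals $\omega^{(\ell)}$ with probability $w$ for each $\ell\ge1$, and otherwise equals $\omega^{(0)}=1$. Its mean $\bar\omega$ lies in $[1,\Lambda]$. If $d=3$, then $\bar\omega\le1+wtD^3=1+1/D$.

Define $\tau_0=1$ and $\tau_\ell=2(-1)^\ell\binom{2D}{D+\ell}/\binom{2D}D$ for $1\le\ell\le D$. Then $|\tau_\ell|\le2$, and
$$\sum_{\ell=0}^D\tau_\ell\,G(\omega^{(\ell)})=0\quad\text{for every polynomial $G$ of degree less than $D$.}\tag{5}$$
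Indeed, the sum is a multiple of the $2D$-th central difference at $0$ of the even polynomial $\ell\mapsto G(1+t\ell^2)$, whose degree is less than $2D$.

**Labels and lists.** Write $\bar q=q\bar\omega=b_1/b$, where $b=1/(qw)$ and $b_1=\bar\omega/w$ are integers. A label is a string $y\in[b]^{[k]\times[n]}$, so $K=b^{kn}$. For a coordinate $h\in[k]\times[n]$, let $z_h(y)=\mathbf 1\{y_h\le b_1\}$. For a uniformly random label these bits are independent $\mathrm{Ber}(\bar q)$.

For $I=(i_1,\dots,i_k)\in[n]^k$, call the coordinates $(1,i_1),\dots,(k,i_k)$ *special*. Let $A_I$ be the set of labels whose special bits all equal $1$. Every $A_I$ has size $m=K\bar q^k$.

**The reference distribution $\mathsf P_0$.** Draw an independent multiplier $\omega_h$ for each coordinate. Let $\nu_\omega$ be the following product law on labels: with probability $q\omega_h$ the symbol $y_h$ is uniform on $[b_1]$, and otherwise it is uniform on $[b]\setminus[b_1]$. The average of $\nu_\omega$ over $\omega$ is the uniform law. Draw $\mathrm{Poi}(\sigma)$ independent points from $\nu_\omega$, and let $\mathsf P_0$ be the law of this multiset.

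Fix $I$, and let $\boldsymbol\ell\in\{0,\dots,D\}^k$ index the values of the special multipliers. Denote its probability by $W(\boldsymbol\ell)$. Given $\omega$, the number $N$ of points in $A_I$ is Poisson with mean
$$\lambda(\boldsymbol\ell)=\lambda_0\prod_{i=1}^k\omega^{(\ell_i)}.$$
These points are independent draws from $\nu_\omega(\cdot\mid A_I)$, and they are independent of the points outside $A_I$. The law $\nu_\omega(\cdot\mid A_I)$ does not depend on the special multipliers.

**The planted distribution $\mathsf P_I$.** We change only the conditional law of $N$ given $\omega$. With $\tau(\boldsymbol\ell)=\prod_i\tau_{\ell_i}$, consider the signed measure
$$\rho_{\boldsymbol\ell}=P_{\lambda(\boldsymbol\ell)}+\frac{W(\mathbf0)\tau(\boldsymbol\ell)}{W(\boldsymbol\ell)}\;F*P_{\lambda(\boldsymbol\ell)}.$$
It has total mass $1$, and $\rho_{\mathbf 0}=\rho$.

Suppose $\boldsymbol\ell$ has $u\ge1$ nonzero entries. Then $\lambda(\boldsymbol\ell)\ge\lambda_0t^u$, and the coefficient above is at most $2^kw^{-u}$ in absolute value. Since $w^{-u}t^{-0.4du}=t^{-0.1u}\to0$, Lemma 7 shows that $\rho_{\boldsymbol\ell}$ is nonnegative on the window. Its negative part therefore has mass at most $2^kw^{-k}\exp(-\Omega(D^8))=o(2^{-D})$.

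Under $\mathsf P_I$, let $N$ follow the normalized positive part of $\rho_{\boldsymbol\ell}$. This law differs from $\rho_{\boldsymbol\ell}$ by $o(2^{-D})$ in $L_1$ norm. Hence
$$\mathsf P_I=\mathsf P_0+W(\mathbf0)\sum_{\boldsymbol\ell}\tau(\boldsymbol\ell)\sum_{v\ge0}F(v)\,\mathsf M_{\boldsymbol\ell,v}+\mathsf E,\qquad\|\mathsf E\|_1=o(2^{-D}).\tag{6}$$
Here $\mathsf M_{\boldsymbol\ell,v}$ is the reference process with the special multipliers fixed by $\boldsymbol\ell$, together with $v$ *extra* independent points from $\nu_\omega(\cdot\mid A_I)$.

**Correct labels.** Under either distribution, let $Y$ be the set of distinct points if there are at most $4\sigma$ points. Otherwise let $Y=\emptyset$. We have $\Pr[\mathrm{Poi}(\sigma)>3\sigma]\le e^{-\sigma}$. Together with (3) and (6), this shows that truncation has probability $o(2^{-D})$ under both $\mathsf P_0$ and $\mathsf P_I$.

For a set $B$ of labels, let $\delta_I(B)$ be the total variation distance between the laws of $B\cap Y$ under $\mathsf P_I$ and $\mathsf P_0$.

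**Proposition 9.** *For large $D$, every $B$ with $|B|\le Dm$ satisfies*
$$\frac1{n^k}\sum_I\delta_I(B)\le2^{-D}+(q^2n)^{-k}.$$

*Proof.* Enlarging $B$ cannot decrease $\delta_I(B)$. So assume that $B$ has density exactly $\mu=D\bar q^k$, and note that $q^k\le\mu<1$.

*Step 1: few coordinates are biased.* Call $h$ *biased* if a uniformly random element of $B$ has $z_h=1$ with probability more than $2\bar q$. The uniform law on $B$ has relative entropy $\log(1/\mu)$ from the uniform law on all labels. Relative entropy from a product measure is superadditive over coordinates, and each biased coordinate contributes at least $(2\log2-1)\bar q\ge\bar q/3$. So at most $3\log(1/\mu)/\bar q\le q^{-2}$ coordinates are biased.

The fraction of $I$ whose special coordinates are all biased is therefore at most $(q^2n)^{-k}$. It remains to show that $\delta_I(B)\le2^{-D}$ whenever some special coordinate is unbiased. By symmetry, suppose that it is $h=(1,i_1)$.

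*Step 2: the feedback is nearly polynomial in $\omega_h$.* Let $\Gamma$ be any $[0,1]$-valued function of the multiset of points lying in $B$. Fix $v$ and $\ell_2,\dots,\ell_k$. We generate the laws $\mathsf M_{\boldsymbol\ell,v}$ for all values of $\ell_1$ in two stages. In the first stage, draw:

- the non-special multipliers and the $v$ extra points;
- the number of Poisson points, and their symbols outside $h$;
- for each Poisson point, two candidate symbols at $h$, one uniform on $[b_1]$ and one uniform on its complement.

None of this depends on $\ell_1$. In the second stage, each Poisson point independently takes its first candidate with probability $\theta=q\omega^{(\ell_1)}$, and its second candidate otherwise.

Let $S$ count the Poisson points for which at least one candidate gives a label in $B$. Given the first stage, $\Gamma$ depends only on the choices of these $S$ points. Its conditional mean is a polynomial $G(\theta)$, namely the diagonal of a multilinear polynomial in $S$ variables with values in $[0,1]$ on the unit cube. Each mixed partial derivative of order $D$ is at most $2^D$ in absolute value on the cube. Hence $|G^{(D)}|\le D!\binom SD2^D$ on $[0,1]$. Taylor's theorem at $0$ and (5) now give
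$$\Big|\sum_{\ell_1}\tau_{\ell_1}\mathsf M_{\boldsymbol\ell,v}[\Gamma]\Big|\le(2D+1)(2q\Lambda)^D\;\mathbb E\binom SD.\tag{7}$$

*Step 3: the count $S$ is small.* For a uniformly random label $y$, define
$$f(y_{-h})=\Pr[y\in B\mid y_{-h},z_h=1]+\Pr[y\in B\mid y_{-h},z_h=0]\in[0,2].$$
Since $h$ is unbiased, $\mathbb Ef\le2\mu+\mu/(1-\bar q)\le4\mu$. With $\xi=1/(4k)$, it follows that
$$\|f\|_{1+\xi}\le8\mu^{1-\xi}\le8\mu q^{-1/4}.$$
Let $\bar f$ be the conditional expectation of $f$ given the non-special bits. It satisfies the same norm bound.

Given the multipliers, $S$ is Poisson with mean at most $\sigma\,\mathbb E_{\nu_\omega}f$. The law of each special symbol has density at most $\Lambda$ with respect to the uniform law. So this mean is at most $\sigma\Lambda^k\,\mathbb E[\bar f\mid\omega]$.

Apply Lemma 8 to the non-special bits, whose parameters $q\omega_{h'}$ are independent, have mean $\bar q$ and are at most $\Lambda\bar q$. Condition (4) holds for large $D$, because its left side is $O(D\Lambda^{3-12k})$. Using $\sigma\mu\le\lambda_0D\Lambda^k$, we obtain
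$$\mathbb E\binom SD\le\big\|\sigma\Lambda^k\,\mathbb E[\bar f\mid\omega]\big\|_D^D\le\big(8\lambda_0D\Lambda^{2k}q^{-1/4}\big)^D.$$

*Step 4: summing.* The right side of (7) is at most
$$(2D+1)\big(16\lambda_0D\Lambda^{1-13k}\big)^D\le(2D+1)\,4^{-D}.$$
Sum over $v$ and $\ell_2,\dots,\ell_k$ in (6). This gives
$$|\mathsf P_I[\Gamma]-\mathsf P_0[\Gamma]|\le\|F\|_1(2D+1)^k4^{-D}+o(2^{-D})=o(2^{-D}).$$
Adding the two truncation probabilities shows that $\delta_I(B)\le2^{-D}$ for large $D$. ∎

**Values of lists.** Let $V_0(B)$ and $V_I(B)$ be the means of $g(|B\cap Y|)$ under $\mathsf P_0$ and $\mathsf P_I$. We need three estimates.

First, $W(\mathbf 0)=(1-Dw)^k\to1$, and $N\sim\rho$ under $\mathsf P_I$ when $\boldsymbol\ell=\mathbf 0$. These boundedly many points are distinct with probability $1-O(1/b_1)$. So
$$V_I(A_I)\ge\mathbb E_\rho\,g-o(1).\tag{8}$$

Second, under $\mathsf P_0$ and given $\omega$, the number of points in $B$ is Poisson with mean $\sigma\nu_\omega(B)$. This mean averages to $\sigma|B|/K$. The map $\lambda\mapsto\mathbb E\,g(\mathrm{Poi}(\lambda))$ is concave and nondecreasing. Truncating and merging points can only lower the reward. By Jensen's inequality,
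$$V_0(B)\le\mathbb E\,g\big(\mathrm{Poi}(L\lambda_0\bar\omega^k)\big)\quad\text{whenever }|B|\le Lm.\tag{9}$$

Third, if $g$ is bounded, splitting on whether $\boldsymbol\ell=\mathbf0$ gives
$$V_0(A_I)\le\lambda_0+kDw\sup g=\lambda_0+o(1).\tag{10}$$

### A.4 Proof of Theorem 3

**The planted law.** For part (a), take $d=3$ and $\lambda_0=j$. For an integer $J\ge2$, let $\rho$ put mass $1/(J+j)$ at $0$, mass $j/(J(J+j))$ at $j+J$, and the rest at $j$. Its mean and variance both equal $j$, as required. Fix $J$ so large that $\mathbb E_\rho g\ge g(j)-\varepsilon/2$.

For part (b), take $d=1$ and $\lambda_0=\varepsilon/2$, and let $\rho$ be the point mass at $1$.

Let $V$ be the largest value of $V_0(B)$ over the lists that the output policy may predict. In (a), $\bar\omega^k\to1$, so (9) gives $V\le\mathbb E\,g(\mathrm{Poi}(Lj))+o(1)$. In (b), the policies defined below predict only lists $A_I$, so (10) gives $V\le\varepsilon/2+o(1)$.

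**Parameters.** Let $k=\lceil6/\kappa\rceil$. Given $s$, let $D$ be the largest integer with $\max(4\sigma,q^{-k})\le s$. Then all the distributions are $s$-sparse, $K/m\le q^{-k}\le s$, and $D=\Theta(s^{1/(840k^2)})$.

Set $c=1/(1000k^2)$. For large $s$ we have $s^c\le D$ and $R^3\le2^D$. Take $n=\lceil q^{-2}R^{3/k}\rceil$. The bound in Proposition 9 is then at most $2R^{-3}$. Since $q^{-2}\le s^{2/k}\le R^{2/k}$, we also have
$$\log K=kn\log b=O(R^{5/k}\log s)\le R^\kappa.$$

**Instances.** Contexts are uniform on $[M]$. Let $\Pi$ consist of all maps from $[M]$ to $\{A_I:I\in[n]^k\}$, so that $\log|\Pi|=Mk\log n=\Theta(M\log R)$. An instance is a tuple $(I_x)_{x\in[M]}$, and it draws $Y$ from $\mathsf P_{I_x}$ at context $x$. By (8), every instance has the claimed lower bound on $r^\star$.

**The learner.** Draw the $I_x$ independently and uniformly, and let $T\le R\log|\Pi|$ bound the number of rounds. Define
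$$e_x=\mathbb E_{B\sim\pi_{\rm out}(x)}\,\delta_{I_x}(B)\in[0,1].$$
Rewards lie in $[0,s]$, so $V_I(B)\le V_0(B)+s\,\delta_I(B)$. Hence
$$r(\pi_{\rm out})\le V+\frac sM\sum_xe_x.\tag{11}$$

Fix $x$, and condition on the indices at the other contexts. Compare the true interaction with a reference interaction in which context $x$ uses $\mathsf P_0$. The reference interaction is independent of $I_x$, so Proposition 9 gives $\mathbb Ee_x\le2R^{-3}$ there.

Couple the two interactions round by round, with the same contexts and the same internal randomness. They ever differ with probability at most
$$\sum_{i=1}^T\mathbb E_{\rm ref}\big[\mathbf 1\{x_i=x\}\,\delta_{I_x}(a_i)\big].$$
Every played list has size at most $Dm$. By Proposition 9, the average of this sum over $I_x$ is at most $2R^{-3}T/M$. Therefore, in the true interaction,
$$\mathbb Ee_x\le2R^{-3}(1+T/M)=O(R^{-2}\log R).$$

Since $s\le R$, the last term of (11) has expectation $O(R^{-1}\log R)$. By Markov's inequality, for large $s$ it is at most $\varepsilon/4$ with probability at least $9/10$. This holds on average over instances, and hence for some fixed instance. Combining it with the bounds on $V$ proves both (a) and (b). ∎
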